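# Sharp Metric Bounds for Diffeomorphic Explanations

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient ascent in the base space of a normalizing flow produces counterfactual explanations. Dombrowski, Gerken and Kessel (2021) justify this with a theorem stating that the inverse induced metric vanishes in directions normal to the data manifold as the manifold becomes thin. We determine this metric up to constant factors. Suppose the data fill a tube with radii $\delta_i$ around an $n$-dimensional manifold. For any fixed architecture built from standard layers, arbitrary weights, and any finite bound $\epsilon$ on the KL divergence, the inverse metric has at most data points $n$ eigenvalues of order one and one eigenvalue of order $\delta_i^2$ for each $i$. For analytic manifolds, its leading eigenvectors give the tangent space up to an angle $O(\max_i\delta_i)$. We also prove that ascent with random learning rates stays in the tube for order $\ln(1/\epsilon)$ steps with high probability, unless it enters the tails of the base density. Examples show that these rates are optimal and that the suppression fails for unrestricted diffeomorphisms.

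## 1. Introduction

A lump of dough can be made into a thin sheet by pressing it flat. It can also be drawn into a long thread which is then laid back and forth. The two sheets look alike, but the local deformations are entirely different. The final shape reveals the deformation only if we know that the dough was not folded too often.

A normalizing flow similarly deforms a round base density into a thin layer around the data manifold. Dombrowski, Gerken and Kessel (2021), henceforth DGK, argue that a well-trained flow must compress the normal directions, so that gradient ascent in its base space moves along the manifold. Their main theorem gives no rate, does not bound the tangential directions, and treats the induced metric as a product metric. The training loss, however, sees only the final shape. We supply the missing information from the architecture: a given network can fold space only a bounded number of times, however large its weights are.

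Our contributions are the following:

- We bound every eigenvalue of the induced metric from above and below, uniformly in the weights and without a product assumption. This yields optimal rates for tangent space recovery.
- We give an explicit bound on the normal components, which is dimension-free for a Gaussian base density.
- We bound the probability that the actual iterates leave the data manifold, without expanding in the learning rate.

## 2. Counterfactual Explanations

Let $f(x)$ be the probability which a classifier assigns to a target class at $x\in X=\mathbb R^N$. A counterfactual is a nearby point of the data manifold $S$ at which $f$ is large. Following DGK, we take $S$ to be a thin tube around a manifold $\mathcal D$ of dimension $1\le n<N$.

More precisely, fix $\delta_0\in(0,1]$ and let $Q_0=[-1,1]^n\times[-\delta_0,\delta_0]^{N-n}$. A *chart* is a $C^1$ diffeomorphism $\Phi$ from a neighborhood of $Q_0$ onto an open subset of $X$. Its coordinates are $y=\Phi^{-1}$. For radii $\delta_0\ge\delta_1\ge\dots\ge\delta_{N-n}>0$, put

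$$r=(1,\dots,1,\delta_1,\dots,\delta_{N-n}),\qquad \Lambda=\operatorname{diag}(r),\qquad Q=\prod_{j=1}^N(-r_j,r_j).$$

We let $S$ be the union of the sets $\Phi(Q)$ over finitely many fixed charts. The first $n$ coordinates run along $\mathcal D$ and the others vanish on it. For compact $\mathcal D$, the Gaussian normal coordinates of DGK are of this form. The data density $p$ vanishes outside $S$. We use the same symbol for a density and its measure.

## 3. Construction of Counterfactuals

A *flow* is a bijection $g:Z=\mathbb R^N\to X$ such that $g$ and $g^{-1}$ are locally Lipschitz. It pushes a base density $q_Z$ with $B=\sup q_Z<\infty$ forward to a density $q$. Starting from $z^{(0)}=g^{-1}(x^{(0)})$, one iterates

$$z^{(t+1)}=z^{(t)}+\lambda_t\nabla(f\circ g)(z^{(t)}),\qquad x^{(t)}=g(z^{(t)}),\tag{1}$$

where the gradient is set to zero if it does not exist.

Let $J=\partial g/\partial z$. DGK show that, for smooth networks and to first order, a step moves $x$ by $\lambda_t\gamma^{-1}\nabla f$, where $\gamma^{-1}=JJ^T$ is the inverse induced metric. We denote its eigenvalues by $\sigma_1^2\ge\dots\ge\sigma_N^2$. In a chart it is represented by

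$$\Gamma=(Dy)\,\gamma^{-1}(Dy)^T,\qquad\text{so that}\qquad\Gamma_{jj}=|\nabla_z(y_j\circ g)|^2 .$$

An *architecture* is a family of maps $g_w$ with finitely many real weights $w$. We call it *tame* if $(w,z)\mapsto g_w(z)$ is definable in the o-minimal structure $\mathbb R_{\mathrm{an},\exp}$ (see Supplement A.1). This holds for every network assembled from finitely many arithmetic operations, maxima, exponentials, logarithms and inversions of maps. RealNVP and Glow with ReLU, sigmoid or tanh activations are therefore tame. Any larger o-minimal structure works equally well, for example the Pfaffian closure (Speissegger, 1999), which covers GELU. Tameness places no bound on weights or Lipschitz constants.

## 4. Theoretical Analysis

Theorem 2 of DGK states that, if $\mathrm{KL}(p,q)$ is small and $q_Z$ is bounded, then $\Gamma$ is block-diagonal and $\Gamma_{n+i,n+i}\to0$ as $\delta_i\to0$. Its proof obtains the block form by taking $\gamma$ to be a product metric on $S$. This does not follow from a small KL divergence, and without some further condition both conclusions can fail (Section 5). Our main result replaces the product structure by tameness.

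**Theorem 1.** *Fix a tame flow architecture, a bounded base density, the charts, and numbers $\epsilon,A,\eta>0$. There is a constant $C$ with the following property. For all weights, all radii and all data densities satisfying*

$$\mathrm{KL}(p,q)\le\epsilon\qquad\text{and}\qquad p\le \frac{A}{\delta_1\cdots\delta_{N-n}},$$

*the statements below hold with probability at least $1-\eta$ over $x\sim p$, in every chart with $x\in\Phi(Q)$.*

*(a) For all $k=1,\dots,N$,*
$$C^{-1}r_k^2\le\sigma_k^2\le C\,r_k^2 .$$

*(b) If the charts are $C^s$ for a fixed integer $s\ge1$, then $\Gamma_{jj}\le C\,r_j^{2-2/s}$ for all $j$.*

*(c) If the charts are real analytic, then, as quadratic forms,*
$$C^{-1}\Lambda^2\preceq\Gamma\preceq C\,\Lambda^2 .$$

*Part (b) and the upper bound in (c) do not need the bound on $p$.*

The proof is given in Supplement A.2. The bound on $p$ prevents the data from occupying a much thinner tube than $S$. Note that $\epsilon$ need not be small.

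The architecture enters only through an integer $K$ which counts connected components, and the proof gives $C=O(K^{12})$. The theorem thus also applies when the architecture has to grow in order to fit thinner tubes.

Under (c), we have $|\Gamma_{jl}|\le Cr_jr_l$. The first-order step in the $i$-th normal direction is therefore $O(\lambda_t\delta_i|\nabla f|)$, which is proportional to the room available in that direction. The lower bound shows that the tangential directions are not suppressed.

DGK also propose to estimate the tangent space by the span $E_x$ of the $n$ leading eigenvectors of $\gamma^{-1}$. We can now prove that this works. Let $T_x$ be the span of $\partial_1\Phi,\dots,\partial_n\Phi$ at $y(x)$. For $C^2$ charts, it lies within an angle $O(\delta_1)$ of the tangent space of $\mathcal D$ at the foot point of $x$.

**Corollary.** *On the event of Theorem 1, the largest principal angle between $E_x$ and $T_x$ is $O(\delta_1^{1-1/s})$ for $C^s$ charts and $O(\delta_1)$ for analytic charts.*

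The next result makes the dependence on folding explicit. It applies to any flow and any open set $S$ with $p(S)=1$.

**Theorem 2.** *Let $\mathrm{KL}(p,q)\le\epsilon$ and let $u:S\to(-\delta,\delta)$ be $C^1$, for example a normal coordinate. Suppose that the intersection of any level set of $u\circ g$ with any line or centered ellipse has at most $K\ge1$ isolated points. For $t,R>0$, let*

$$\zeta=q_Z(\|z\|_\infty>R)+2NB(2R)^{N-1}/t .$$

*If $q_Z$ is standard Gaussian, one may instead take $\zeta=1/(2t)$. Whenever $\zeta<1$,*

$$p\big(\nabla u^T\gamma^{-1}\nabla u>t^2K^2\delta^2\big)\le\min\Big\{\epsilon+2\zeta,\ \frac{\epsilon+\ln2}{\ln(1/\zeta)}\Big\}.$$

In Supplement A.3, we prove this and compute $K$ in two cases:

- If $g$ is a smooth diffeomorphism, $\mathcal D$ is connected and $\gamma$ is a product metric, then $K=2$ for each normal coordinate. The setting of DGK's proof is thus a special case. Their limit holds there in probability, at rate $\delta^2$.
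- If $g$ is a ReLU network with $H$ layers of at most $W$ units, and the level sets of $u$ are cut out of $S$ by polynomials of degree at most $d$, then $K=2d(2W+1)^H$ suffices.

A bound at typical data points does not by itself control the iteration, which might be attracted to the exceptional points. The following theorem, proved in Supplement A.4, limits how quickly this can happen.

**Theorem 3.** *Let the flow and the classifier have tame architectures. There is an integer $K$, depending only on these architectures, with the following property. Suppose that $p(S)=1$, $\mathrm{KL}(p,q)\le\epsilon$ and $x^{(0)}\sim p$. Draw the learning rates in (1) independently and uniformly from $[0,\lambda]$. Then, for all weights, all $\lambda,\beta>0$ and all $T\in\mathbb N$,*

$$\Pr\Big[\exists\,t\le T:\ x^{(t)}\notin S\ \text{ and }\ q_Z(z^{(t)})\ge\beta B\Big]\le\epsilon+3^{T+1}\Big(\frac{K^T\epsilon}{\beta}\Big)^{\frac1{2N+1}} .$$

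For fixed $\beta$ and a sufficiently small $c>0$, the right side tends to zero with $\epsilon$ whenever $T\le c\ln(1/\epsilon)$, uniformly in the radii. The remaining way to leave $S$ is to enter the region $q_Z<\beta B$, which can be monitored during the optimization.

## 5. Examples

Take $N=2$, $S=(-1,1)\times(-\delta,\delta)$, a standard Gaussian base, and the coupling flows

$$g_\psi(z)=\frac1L\big(z_1,\ \delta(z_2+\psi(z_1))\big),\qquad \Gamma=\frac1{L^2}\begin{pmatrix}1&\delta\psi'\\ \delta\psi'&\delta^2(1+\psi'^2)\end{pmatrix}.\tag{2}$$

Let $p$ be the law of $g_0(\tilde z)$, where $\tilde z$ is a standard Gaussian conditioned on $(-L,L)^2$. Given $\epsilon\in(0,1)$, we can choose $L$ independently of $\delta$ so that $\mathrm{KL}(p,q)<\epsilon$ whenever $|\psi|\le\sqrt\epsilon$ on $[-L,L]$. Details for all examples are in Supplement B.

**Unrestricted Flows:** For $\psi(z_1)=\sqrt\epsilon\sin(z_1/\delta^2)$, the flow is an analytic diffeomorphism, yet $\Gamma_{22}\to\infty$ in probability as $\delta\to0$. Some restriction on folding is therefore necessary.

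**Depth:** A ReLU network with $H$ layers of width $W\ge2$ can achieve $\Gamma_{22}\ge\epsilon W^{2H}\delta^2/(4L^4)$ almost everywhere on $S$. Together with Theorem 2, this shows that suppression first fails at a depth of order $\ln(1/\delta)/\ln W$.

**Exceptional Points:** Two ReLU units form an arbitrarily steep ramp of height $\sqrt\epsilon$. Hence Theorem 1 cannot hold with $\eta=0$.

**Tangent Space:** For the linear flow with $\psi(z_1)=\sqrt\epsilon z_1/L$, the matrix $\Gamma$ is not diagonal and the angle in the Corollary is of order $\delta$. The exponents in Theorem 1(b) and in the $C^s$ case of the Corollary are attained by a family of charts with uniformly bounded $C^s$ norms.

**Number of Steps:** For fixed architectures and $\beta=1/e$, the event in Theorem 3 can have probability at least $1/5$ with $T=O(\ln(1/\epsilon))$. With a deterministic learning rate, this can happen after one step.

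## 6. Related Works

The closest works are DGK and its extended version (Dombrowski et al., 2022), which also treats autoencoders and GANs. Their statements about the metric are limits without rates. Winkler et al. (2026) carry the method over to diffusion and flow-matching models. Their theorem assumes that the generator maps onto the data manifold, and small singular values are stated as an expectation. Horvat & Pfister (2022) predict how the singular values of an exactly trained flow scale with the noise level and use this to estimate dimension. Khoo et al. (2026) assume a related anisotropic contraction, motivated by work of Fukumizu et al. on optimal transport flows. Stanczuk et al. (2024) and Ben-Hamu et al. (2024) relate the exact score and the exact Gaussian-path flow to the geometry of the data. In contrast, Theorem 1 applies to every weight setting with bounded loss.

Our tools have classical sources. Lemma 3 is a form of Yomdin's quantitative Sard theorem, proved by Vitushkin's method of counting components of slices (Yomdin, 1983; Yomdin & Comte, 2004). Definability of networks is well known, see for example Kratsios et al. (2026). Counting crossings along random ellipses is taken from Kane (2009). The count of ReLU pieces and the sawtooth follow Telgarsky (2016).

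Crăciun & Ghoshdastidar (2025) and Musat & Boumal (2025) show that, for almost every learning rate, preimages of null sets under a gradient step are null. Theorem 3 rests on a quantitative version of this fact. Its combination of a polynomial Jacobian with a multiplicity bound also appears in work on the Kakeya problem (Katz & Rogers, 2018).

## 7. Conclusion

For a tame flow with bounded loss, the radii of the data determine the spectrum of the induced metric up to constants at most data points. The dependence on the radii in Theorem 1 and the logarithmic horizon in Theorem 3 are optimal. The constants in these two theorems depend on the dimension and the architecture and may be very large. It remains open whether flows obtained by training fold much less than the worst case allows.

## References

- Ben-Hamu, H., Puny, O., Gat, I., Karrer, B., Singer, U., Lipman, Y. D-Flow: Differentiating through flows for controlled generation. ICML, 2024.
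- Crăciun, A., Ghoshdastidar, D. Non-singularity of the gradient descent map for neural networks with piecewise analytic activations. arXiv:2510.24466, 2025.
- Dombrowski, A.-K., Gerken, J. E., Kessel, P. Diffeomorphic explanations with normalizing flows. ICML Workshop on Invertible Neural Networks, Normalizing Flows, and Explicit Likelihood Models, 2021.
- Dombrowski, A.-K., Gerken, J. E., Müller, K.-R., Kessel, P. Diffeomorphic counterfactuals with generative models. arXiv:2206.05075, 2022.
- Evans, L. C., Gariepy, R. F. *Measure Theory and Fine Properties of Functions*. CRC Press, 1992.
- Horvat, C., Pfister, J.-P. Intrinsic dimensionality estimation using normalizing flows. NeurIPS, 2022.
- Kane, D. M. The Gaussian surface area and noise sensitivity of degree-$d$ polynomials. arXiv:0912.2709, 2009.
- Katz, N. H., Rogers, K. M. On the polynomial Wolff axioms. *Geom. Funct. Anal.* 28, 2018.
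- Khoo, S., Liu, S., Beaumont, M. Local manifold identification with latent linear models and OT flows. arXiv:2612.10081, 2026.
- Kratsios, A., et al. Every feedforward neural network definable in an o-minimal structure has finite sample complexity. arXiv:2605.07097, 2026.
- Musat, A.-A., Boumal, N. Gradient descent avoids strict saddles with a simple line-search method too. arXiv:2507.13804, 2025.
- Speissegger, P. The Pfaffian closure of an o-minimal structure. *J. Reine Angew. Math.* 508, 1999.
- Stanczuk, J., Batzolis, G., Deveney, T., Schönlieb, C.-B. Diffusion models encode the intrinsic dimension of data manifolds. ICML, 2024.
- Telgarsky, M. Benefits of depth in neural networks. COLT, 2016.
- van den Dries, L. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.
- van den Dries, L., Miller, C. On the real exponential field with restricted analytic functions. *Israel J. Math.* 85, 1994.
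- Winkler, L., Leaver-Fay, A., Kleinhenz, J., Kessel, P. Diffeomorphic optimization. arXiv:2607.00947, 2026.
- Yomdin, Y. The geometry of critical and near-critical values of differentiable mappings. *Math. Ann.* 264, 1983.
- Yomdin, Y., Comte, G. *Tame Geometry with Application in Smooth Analysis*. Springer, 2004.

## A. Proofs

### A.1. Auxiliary Results

We write $|E|$ for Lebesgue measure and $\pi_I$ for the projection onto the coordinates in $I$. All cubes are axis-parallel.

The *definable* sets are generated by Boolean operations, products and projections from three kinds of sets: semialgebraic sets, the graph of $\exp$, and graphs over compact boxes of functions analytic near the box. A map is definable if its graph is. Compositions, inverses, derivatives and sets of differentiability points of definable maps are definable. This structure is o-minimal (van den Dries & Miller, 1994), which has the following consequences (van den Dries, 1998, Chapters 3, 6 and 7):

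- **(T1)** If $E\subset\mathbb R^m\times\mathbb R^k$ is definable, the number of connected components of the fiber $E_w$ is bounded independently of $w\in\mathbb R^m$.
- **(T2)** There is a definable map which selects a point from each nonempty fiber $E_w$.
- **(T3)** Definable sets are Borel. A definable map on $E\subset\mathbb R^k$ is $C^1$ on an open subset $O$ of $\mathbb R^k$ with $O\subset E$ and $|E\setminus O|=0$.

In the proof of Theorem 1, including Lemma 3, we apply (T1) to finitely many definable families and let $K\ge1$ be a common bound. Weights, radii, levels, thresholds, positions of slices and coefficients of polynomials are all parameters of these families, so $K$ does not depend on them.

Call a point *regular* for a map if the derivative there exists and is invertible. A regular point is isolated in its fiber. A bound on the number of components, or of isolated points, of a fiber therefore bounds its number of regular points.

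**Lemma 1.** *Let $O\subset\mathbb R^k$ be open and let $\phi:O\to\mathbb R^k$ be locally Lipschitz, with at most $K$ regular points in each fiber. Then $\int_{\phi^{-1}(E)}|\det D\phi|\le K|E|$ for every Borel set $E$.*

*Proof.* By the area formula (Evans & Gariepy, 1992, Section 3.3), the left side equals the integral over $E$ of the number of regular preimages. $\square$

**Lemma 2.** *Let $\mathrm{KL}(p,q)\le\epsilon$. Then $p(E)\le\epsilon+2q(E)$ for every event $E$. If $q(E)\le\zeta$ with $\zeta\in(0,1)$, then $p(E)\le(\epsilon+\ln2)/\ln(1/\zeta)$. If $p(E)=1$, then $q(E)\ge1-\epsilon$.*

*Proof.* Jensen's inequality gives $\mathbb E_p\ln(e^{t1_E}q/p)\le\ln\mathbb E_qe^{t1_E}$, and hence

$$t\,p(E)\le\epsilon+\ln\big(1+(e^t-1)q(E)\big).$$

Take $t=1$, $t=\ln(1/\zeta)$ and $t\to\infty$, respectively. $\square$

The last assertion is Theorem 3 of DGK.

Let $\mu_k=\sigma_1\cdots\sigma_k$ and $\mu_0=1$. Since $\mu_k$ is the operator norm of the matrix of $k\times k$ minors of $J$,

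$$\max_{|I|=|I'|=k}|\det J_{I,I'}|\le\mu_k\le\sum_{|I|=|I'|=k}|\det J_{I,I'}|.\tag{3}$$

**Lemma 3.** *Let $g$ belong to a tame architecture and let $b,\rho,R>0$. Let $E$ be the set of $z\in[-R,R]^N$ at which $g$ is differentiable and $\mu_k\le b\rho^k$ for all $k=0,\dots,N$. Then $G=g(E)$ can be covered by at most $cK^2b$ cubes of side $\rho$, where $c$ depends only on $N$ and $R$.*

*Proof.* We may assume $b\ge1$, since otherwise $E$ is empty.

Let $|I|=k\ge1$. By (T2), there is a map $\chi:\pi_IG\to E$ with $\pi_I\circ g\circ\chi=\mathrm{id}$, definable jointly in all parameters. By (T3), it is $C^1$ on an open set $O$ of full measure in $\pi_IG$. On $O$, the chain rule, the Cauchy–Binet formula and (3) give

$$1=\sum_{|I'|=k}\det J_{I,I'}(\chi)\,\det D(\pi_{I'}\chi)\le b\rho^k\sum_{|I'|=k}|\det D(\pi_{I'}\chi)| .$$

We integrate over $O$ and apply Lemma 1 to the maps $\pi_{I'}\chi$, which take values in $[-R,R]^k$. This yields

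$$|\pi_IG|\le\tbinom Nk(2R)^kK\,b\rho^k.\tag{4}$$

Now take a cubical grid of side $\rho$ with a uniformly random shift. A *flat of type $I$* is obtained by fixing the coordinates in $I$ at grid values. The flat of type $\emptyset$ is $X$. For $I\ne\emptyset$, the expected number of flats of type $I$ which meet $G$ is $\rho^{-|I|}|\pi_IG|$. By (4) and $b\ge1$, there is a shift for which at most $cKb$ flats of all types meet $G$.

By (T1), each flat meets $G$ in at most $K$ components. Mark one point in each of them. Given a closed grid cube which meets $G$, choose a closed face of minimal dimension which meets $G$, allowing the cube itself. The relative boundary of this face misses $G$. The face therefore contains a whole component of the intersection of $G$ with its flat, and hence a marked point. Each marked point lies in at most $2^N$ cubes, which proves the claim. $\square$

### A.2. Proof of Theorem 1

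Choose $\zeta\in(0,1)$ with $(\epsilon+\ln2)/\ln(1/\zeta)\le\eta/2$. Choose $\Omega=[-R,R]^N$ with $q_Z(\Omega)\ge1-\zeta/2$, and write $z=g^{-1}(x)$.

By Lemma 2, we may discard events of total $q$-probability $\zeta$ and, in addition, events of total $p$-probability $\eta/2$. We first discard the event $z\notin\Omega$ and the null sets where $g$ or $g^{-1}$ is not differentiable. Only a fixed number of further events will be discarded, each made small enough by the choice of a constant. The letter $c$ denotes positive constants which may depend on $N,q_Z,\epsilon,A,\eta,s$ and the charts, but not on the architecture, weights or radii.

*Proof of (a).* Put $v_k=r_1\cdots r_k$ and $v_0=1$. We will compare the two functions

$$V(\rho)=\max_{0\le k\le N}\frac{v_k}{\rho^k}=\prod_j\max\Big(1,\frac{r_j}\rho\Big),\qquad M_z(\rho)=\max_{0\le k\le N}\frac{\mu_k}{\rho^k}=\prod_j\max\Big(1,\frac{\sigma_j}\rho\Big).$$

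**Step 1: geometry of the tube.** The charts are bi-Lipschitz on $Q_0$, and $Q$ is covered by at most $3^NV(\rho)$ cubes of side $\rho$. Thus $S$ is covered by at most $cV(\rho)$ such cubes. Taking $\rho=r_k$ and using $V(r_k)=v_k/r_k^k$, we get

$$|\pi_IS|\le c\,v_k\qquad\text{for }|I|=k.\tag{5}$$

If $U$ is a cube of side $\rho$, then $y(U\cap\Phi(Q))$ is a subset of $Q$ with diameter at most $c\rho$. Its volume is at most $c\prod_j\min(r_j,\rho)=c\,v_N/V(\rho)$. Since $p\le A/v_N$, it follows that

$$p(U)\le c/V(\rho).\tag{6}$$

**Step 2: upper bound.** Let $|I|=|I'|=k\ge1$. Freeze the coordinates of $z$ outside $I'$ and apply Lemma 1 to $\pi_I\circ g$ with target set $\pi_IS$. Then integrate over the frozen coordinates and sum over $I,I'$. By (3) and (5),

$$\int_{\Omega\cap g^{-1}(S)}\mu_k\,q_Z\,dz\le cKv_k .$$

By Markov's inequality, we can discard an event of small $q$-probability and assume that $\mu_k\le a\,v_k$ for all $k$, where $a=cK\ge1$. In particular, $M_z\le aV$.

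**Step 3: lower bound at finitely many scales.** Fix $\rho,\tau>0$. Lemma 3 with $b=\tau V(\rho)$, combined with (6), gives

$$p\big(z\in\Omega,\ M_z(\rho)\le\tau V(\rho)\big)\le cK^2\tau .$$

Since $\mu_N=|\det J|$, a change of variables also gives

$$p\big(z\in\Omega,\ \mu_N\le\tau v_N\big)\le A\tau|\Omega|.$$

Take $\tau\le1$ to be a small constant multiple of $K^{-2}$. After discarding events of small $p$-probability, we have $\mu_N\ge\tau v_N$, and $M_z\ge\tau V$ at the $N-1$ scales $\rho=\sqrt{r_kr_{k+1}}$.

**Step 4: all scales.** On $[r_{k+1},r_k]$ we have $V(\rho)=v_k\rho^{-k}$. Hence $\ln(M_z/V)$ is a convex function of $\ln\rho$ on this interval. It is at most $\ln a$ throughout and at least $\ln\tau$ at the midpoint. Applying convexity to a point and its reflection in the midpoint shows that it is at least $2\ln\tau-\ln a$ throughout.

For $\rho\ge r_1$ we have $M_z\ge1=V$. For $\rho\le r_N$ we have $M_z\ge\mu_N\rho^{-N}\ge\tau V$. Therefore $M_z\ge(\tau^2/a)V$ at every scale.

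We evaluate this at $\rho=\sigma_k>0$, where $M_z(\rho)=\mu_k\rho^{-k}$ and $V(\rho)\ge v_k\rho^{-k}$. Together with Step 2, we obtain

$$\tau^2/a\le\mu_k/v_k\le a ,$$

which is trivially true for $k=0$ as well. Dividing consecutive terms gives $(\tau/a)^2\le\sigma_k/r_k\le(a/\tau)^2$. This is (a) with $C=cK^{12}$. $\square$

*Proof of (b).* Fix a chart, an index $j$ and a cube $U_0\supset\Phi(Q_0)$. Using a cutoff, choose a compactly supported $C^s$ function $u$ which equals $y_j$ near $\Phi(Q_0)$. The chart will enter only through $U_0$ and the $C^s$ norm of $u$.

Tile $X$ by half-open cubes of side $\ell=r_j^{1/s}\le1$. On each tile $U$, a Taylor polynomial $P_U$ of degree at most $s-1$ satisfies

$$|u-P_U|\le c\,r_j,\qquad|\nabla u-\nabla P_U|\le c\,\ell^{s-1}.$$

Consider the image $\xi(t)=g(z+te_l)$ of a coordinate line. The tiles meeting $U_0$ are bounded by at most $c/\ell$ hyperplanes. The preimage of each hyperplane under $\xi$ has at most $K$ components. The endpoints of all these components cut $\mathbb R$ into at most $cK/\ell$ open intervals. On each interval, $\xi$ stays within, or on one side of, every one of the hyperplanes. If it meets $U_0$ during that interval, it therefore stays in a single tile $U$.

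For almost every $t$ in such an interval with $\xi(t)\in\Phi(Q)$, we have

$$|P_U\circ\xi|\le c\,r_j,\qquad|(u\circ\xi)'|\le|(P_U\circ\xi)'|+c\,\ell^{s-1}|\xi'| .$$

By Lemma 1, the term $|(P_U\circ\xi)'|$ contributes at most $cKr_j$ to the integral over these $t$. Lemma 1 applied to the coordinates of $\xi$ gives $\int_{\xi\in U_0}|\xi'|\,dt\le cK$. Summing over the intervals,

$$\int_{\xi\in\Phi(Q)}|(y_j\circ\xi)'|\,dt\le cK^2r_j/\ell+cK\ell^{s-1}\le cK^2r_j^{1-1/s}.\tag{7}$$

We integrate over the lines meeting $\Omega$, sum over $l$ and use $q_Z\le B$ to obtain

$$\int_{\Omega\cap g^{-1}(\Phi(Q))}\sqrt{\Gamma_{jj}}\;q_Z\,dz\le cK^2r_j^{1-1/s}.$$

Markov's inequality now gives (b) with $C=cK^4$. $\square$

*Proof of (c).* The restriction $\Phi|_{Q_0}$ and its inverse are now definable. Lemma 1 thus applies directly to $y_j\circ\xi$ and improves the right side of (7) to $2Kr_j$. As before, $\Gamma_{jj}\le cK^2r_j^2$ for all $j$ after discarding an event of small $q$-probability. The positive definite matrix $\Lambda^{-1}\Gamma\Lambda^{-1}$ then has trace at most $cK^2$, so $\Gamma\preceq cK^2\Lambda^2$.

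For the lower bound, consider the definable map $h=g^{-1}\circ\Phi$ on $Q$. It satisfies $\Gamma^{-1}=Dh^TDh$. On each line in direction $j$, Lemma 1 gives $\int_{|h_l|\le R}|\partial_jh_l|\,dy_j\le2RK$. The remaining coordinates range over a box of volume $|Q|/(2r_j)$, so

$$\int_{Q\cap h^{-1}(\Omega)}r_j|\partial_jh|\,dy\le NRK|Q| .$$

In the coordinates $y$, the data density is at most $c/|Q|$. By Markov's inequality, $r_j|\partial_jh|\le cK$ for all $j$ after discarding an event of small $p$-probability. Thus $\operatorname{tr}(\Lambda\Gamma^{-1}\Lambda)\le cK^2$, which implies $\Gamma\succeq\Lambda^2/(cK^2)$. $\square$

*Proof of the Corollary.* A unit vector $e\in E_x$ can be written as $e=J\omega$ with $|\omega|\le1/\sigma_n\le\sqrt C$. Hence $|\nabla y_j\cdot e|\le\sqrt{C\,\Gamma_{jj}}$. Since $e=\sum_j(\nabla y_j\cdot e)\,\partial_j\Phi$, its distance from $T_x$ is at most $c\sum_{j>n}\sqrt{C\,\Gamma_{jj}}$. Now apply (b) or (c). $\square$

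### A.3. Proof of Theorem 2

Let $\phi=u\circ g$ on $O=g^{-1}(S)$, so that $\nabla u^T\gamma^{-1}\nabla u=|\nabla\phi|^2$. By Lemma 2, it suffices to show that

$$q_Z\big(z\in O,\ |\nabla\phi|>tK\delta\big)\le\zeta.$$

Lemma 1 bounds the integral of $|\partial_l\phi|$ along any line in direction $l$ by $2K\delta$. Consequently,

$$\int_{O\cap[-R,R]^N}|\nabla\phi|\,q_Z\,dz\le2NB(2R)^{N-1}K\delta,$$

and Markov's inequality gives the first value of $\zeta$.

In the Gaussian case, let $z,z'$ be independent standard Gaussians and put $z_\theta=z\cos\theta+z'\sin\theta$. Almost surely this curve is a centered ellipse, so Lemma 1 gives

$$\int_0^{2\pi}1_O(z_\theta)\,\Big|\frac{d}{d\theta}\phi(z_\theta)\Big|\,d\theta\le2K\delta .$$

For each $\theta$, the vectors $z_\theta$ and $dz_\theta/d\theta$ are independent standard Gaussians. The left side therefore has expectation $2\pi\sqrt{2/\pi}\;\mathbb E[1_O|\nabla\phi|]$. Hence $\mathbb E[1_O|\nabla\phi|]\le K\delta/\sqrt{2\pi}\le K\delta/2$, and Markov's inequality completes the proof. $\square$

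**Product metrics.** In a Riemannian product, the slices on which one normal coordinate is constant are totally geodesic. They are connected because $\mathcal D$ is. The map $g^{-1}$ is an isometry from $(S,\gamma)$ onto an open subset of flat space, so it sends each slice to an open subset of a hyperplane. Thus $K=2$ suffices.

**ReLU flows.** We allow each preactivation, and the output, to be an affine function of the input and of all earlier layers. This includes additive coupling flows.

Parameterize an ellipse by $\theta\in[0,2\pi]$. On an interval where the earlier layers have a fixed activation pattern, each preactivation has the form $a_0+a_1\cos\theta+a_2\sin\theta$ and changes sign at most twice. Each layer thus multiplies the number of intervals by at most $2W+1$.

On each final closed interval, the equation of a level set is a trigonometric polynomial of degree at most $d$. It either vanishes identically, which contributes no isolated points, or has at most $2d$ zeros on the ellipse. This gives $K=2d(2W+1)^H$. For lines, the same argument gives the smaller number $d(W+1)^H$.

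### A.4. Proof of Theorem 3

Let $F=f\circ g$. By (T1), the fibers of $z\mapsto z+\lambda'\nabla F(z)$ have at most $K\geq 1$ components, uniformly in $\lambda'$ and in all weights. By (T3), $\nabla F$ is $C^1$ on an open set $O$ of full measure.

For fixed learning rates, let $O_t$ be the open set of starting points for which $z^{(0)},\dots,z^{(t-1)}\in O$, with $O_0=Z$. On $O_t$, the map $z^{(0)}\mapsto z^{(t)}$ is $C^1$, and its absolute Jacobian determinant is

$$\Delta_t=\prod_{i<t}\big|\det\big(\mathrm{Id}+\lambda_iD\nabla F(z^{(i)})\big)\big| .$$

At a regular point of this map, every individual step is regular. Counting preimages backwards shows that each fiber has at most $K^t$ regular points.

**Random steps rarely collapse volume.** For every $m\ge0$,

$$\int_0^1|1-m\alpha|^{-1/2}\,d\alpha\le3 .$$

Indeed, the integral is at most $2$ for $m\le1$, and it equals $2(1+\sqrt{m-1})/m\le3$ for $m>1$.

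Condition on the past, and let $\kappa_1,\dots,\kappa_N$ be the eigenvalues of $D\nabla F(z^{(i)})$. Since $|1+\lambda_i\kappa|\ge\big|1-\lambda_i|\kappa|\big|$, Hölder's inequality gives

$$\mathbb E_{\lambda_i}\prod_{l=1}^N|1+\lambda_i\kappa_l|^{-\frac1{2N}}\le\prod_{l=1}^N\Big(\mathbb E_{\lambda_i}|1+\lambda_i\kappa_l|^{-\frac12}\Big)^{\frac1N}\le3.\tag{8}$$

**Starting from the model.** Let $z^{(0)}\sim q_Z$. We show by induction that $z^{(0)}\in O_t$ almost surely, and that every Borel set $E$ satisfies

$$\Pr[z^{(t)}\in E]\le3^t\big(BK^t|E|\big)^{\frac1{2N+1}}.\tag{9}$$

Suppose $z^{(0)}\in O_t$ almost surely, which is trivial for $t=0$. Iterating (8) gives $\mathbb E\,\Delta_t^{-1/(2N)}\le3^t$, and in particular $\Delta_t>0$ almost surely. Lemma 1, applied for fixed learning rates, gives $\mathbb E[\Delta_t1_E(z^{(t)})]\le BK^t|E|$. By Hölder's inequality,

$$\Pr[z^{(t)}\in E]\le\big(\mathbb E[\Delta_t1_E(z^{(t)})]\big)^{\frac1{2N+1}}\big(\mathbb E\,\Delta_t^{-\frac1{2N}}\big)^{\frac{2N}{2N+1}},$$

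which proves (9). Taking $E=Z\setminus O$ shows that $z^{(0)}\in O_{t+1}$ almost surely and closes the induction.

**Starting from the data.** Let $E=\{z:g(z)\notin S,\ q_Z(z)\ge\beta B\}$. By Lemma 2, $\beta B|E|\le q(X\setminus S)\le\epsilon$. Summing (9) over $t\le T$, a trajectory started from the model visits $E$ with probability at most

$$\tfrac12\,3^{T+1}(K^T\epsilon/\beta)^{1/(2N+1)}.$$

Appending the same independent learning rates to $p$ and to $q$ does not change their KL divergence. The first bound of Lemma 2 now gives the theorem. $\square$

## B. Details on Examples

**Loss.** Let $m_L$ be the Gaussian mass of $(-L,L)^2$. The map $g_\psi^{-1}\circ g_0$ sends $\tilde z$ to $(\tilde z_1,\tilde z_2-\psi(\tilde z_1))$ and preserves volume. Moreover, $\tilde z_2$ is centered and independent of $\tilde z_1$. Hence

$$\mathrm{KL}(p,q)=-\ln m_L+\tfrac12\mathbb E\big[(\tilde z_2-\psi(\tilde z_1))^2-\tilde z_2^2\big]=-\ln m_L+\tfrac12\mathbb E\,\psi(\tilde z_1)^2.\tag{10}$$

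We choose $L\ge1$ of order $\sqrt{\ln(2/\epsilon)}$ such that $-\ln m_L<\epsilon/2$. The density bound in Theorem 1 holds with $A=L^2/(2\pi m_L)$.

**Unrestricted flows.** By (2), $\Gamma_{22}\ge\epsilon\cos^2(\tilde z_1/\delta^2)/(L\delta)^2$. The variable $\tilde z_1$ has a bounded density on a bounded interval. Thus $\Pr[|\cos(\tilde z_1/\delta^2)|\le\alpha]=O(\alpha)$ uniformly in $\delta\le1$, and $\Gamma_{22}\to\infty$ in probability.

**Depth.** One layer of $W$ ReLU units computes the zigzag map $[0,1]\to[0,1]$ with $W$ pieces of slope $\pm W$. Let $\psi(z_1)$ be $\sqrt\epsilon$ times its $H$-fold iterate, evaluated at $(z_1+L)/(2L)$. Then $|\psi'|=\sqrt\epsilon\,W^H/(2L)$ almost everywhere on $[-L,L]$, and (2) gives the claim.

**Tangent space.** In the linear example, the angle $\vartheta$ of the leading eigenvector satisfies $\tan2\vartheta=2\Gamma_{12}/(\Gamma_{11}-\Gamma_{22})$, which is of order $\delta$.

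For the $C^s$ example, keep the linear flow $g_0$ and bend the manifold instead. Put

$$\psi(t)=\sqrt\epsilon\sin(t/\delta^{1/s}),\qquad\Phi(y)=\big(y_1,\ y_2-\delta\psi(Ly_1)/L\big),$$

and push $p$ forward by $\Phi$. The derivatives of $\Phi$ and $\Phi^{-1}$ of orders $1,\dots,s$ are bounded uniformly in $\delta$. Since $\Phi^{-1}\circ g_0=g_\psi$, formulas (2) and (10) still apply.

With probability bounded below, $\delta|\psi'|$ is of order $\delta^{1-1/s}$, so $\Gamma_{22}$ is of order $\delta^{2-2/s}$. Moreover, $E_x$ is horizontal while $T_x$ has slope $-\delta\psi'$. The angle between them is therefore of order $\delta^{1-1/s}$.

**Number of steps.** Let $\psi=3L$ for $|z_1|\le\epsilon^2$, let $\psi=0$ for $|z_1|\ge2\epsilon^2$, and interpolate linearly. This takes four ReLU units. Since $\mathbb E\psi^2=O(L^2\epsilon^2)$, formula (10) gives $\mathrm{KL}(p,q)<\epsilon$ for small $\epsilon$. Take $f(x)=\max(0,1-L^2x_1^2/2)$ and $\lambda=1$.

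For small $\epsilon$, the event that $2\epsilon^2\le|\tilde z_1|\le1$ and $|\tilde z_2|\le1$ has probability at least $2/5$. On this event $z^{(0)}=\tilde z$, and

$$z^{(t)}=\Big(\tilde z_1\prod_{i<t}(1-\lambda_i),\ \tilde z_2\Big).$$

These points remain in $[-1,1]^2$, where $q_Z\ge B/e$. The product has mean $2^{-t}$. For $T=\lceil\log_2(2/\epsilon^2)\rceil$, Markov's inequality thus gives $|z_1^{(T)}|\le\epsilon^2$ with conditional probability at least $1/2$. In that case $x_2^{(T)}=\delta(\tilde z_2+3L)/L\ge2\delta$, so $x^{(T)}\notin S$. With the deterministic learning rate $1$, we already have $z_1^{(1)}=0$ and hence $x^{(1)}\notin S$.
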